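# A root locus test for the tractability of a special class of bilinear MPC problems

Claude

*Autonomous unpublished manuscript*

***Abstract.*** **MPC problems for the plant $x^+=Ax+(w^\top x+d)\,b\,u$, with costs that are convex after exact linearization, split into $2^N$ convex subproblems. We ask when fewer suffice. For controllable plants whose root locus over the input interval lies in the open right half-plane, as under fast sampling, only two cases occur. If the locus is real, an explicit list of $O(N^n)$ subproblems suffices, and without state constraints no convex decomposition of the linearized trajectories is smaller. Otherwise, without state constraints, every such decomposition has exponential size. The problem with convex piecewise affine costs is then NP-hard for each fixed rational plant. Unless the transfer function is reciprocal, hardness persists for time-invariant, positive definite stage costs.**

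## I. Introduction

Global solutions in nonlinear model predictive control (MPC) usually require special structure. Klädtke and Schulze Darup [1], building on [2, 3], found such structure in the plants $x^+=Ax+g(x)bu$. After exact linearization, their optimal control problem (OCP) with horizon $N$ becomes a choice among $s^N$ convex *scenarios*, where $s$ counts the pieces of the state space. A multi-input version appears in [4]. Surprisingly few scenarios survive offline pruning: one example in [1] keeps 31 out of $3^{15}$. The authors connect this with an observed one-way crossing of the set $g=0$, but give no bound. In neighboring settings, NP-hardness is known for hybrid and switched systems of growing dimension [5, 6], and [6] gives sufficient conditions for polynomial enumeration of switching sequences.

In this paper, we ask which plants have few scenarios, and whether the others are really hard. We answer both questions for affine $g$, assuming controllability and a root locus in the open right half-plane. The answer depends only on whether this locus, which describes *constant* inputs, leaves the real axis. If it does not, we list the required scenarios and count them exactly. If it does, exponentially many are required in the absence of state constraints, and the OCP with piecewise affine costs is NP-hard for that very plant, provided its data are rational. The positive result extends to sector-bounded $g$ and explains the number 31. It rests on classical disconjugacy theory [7, 8, 9], whose relation to totally positive systems is surveyed in [10]. To our knowledge, the exact count, the converse, and the complexity dichotomy are new.

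Section II recalls the scenario formulation, and Section III specifies the plants and their root locus. Section IV contains the main results. Examples follow in Section V and open questions in Section VI.

## II. Basics on scenarios and exact linearization

We consider the plant
$$x(k+1)=Ax(k)+g(x(k))\,b\,u(k),\qquad u(k)\in\mathcal U:=[\underline u,\overline u],\tag{1}$$
with $x(k)\in\mathbb R^n$ and $\underline u<0<\overline u$.

### A. The optimal control problem

Set $v:=g(x)u$ and $z:=(x,v)$. The other linearizing inputs of [1] differ from this one by an invertible linear change of $z$, which does not affect convexity. We call $z(0),\dots,z(N-1)$ a *linear trajectory* if $x(k+1)=Ax(k)+bv(k)$. It is *admissible* if, in addition, every $z(k)$ lies in
$$\mathcal Z:=\{(x,v)\mid v\in g(x)\,\mathcal U\}.$$
For convex costs $\ell_k,\varphi$ and convex sets $\mathcal X,\mathcal T$, the OCP is
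$$V(x):=\min\ \varphi(x(N))+\sum_{k=0}^{N-1}\ell_k(z(k))\tag{2}$$
over admissible trajectories with $x(0)=x$, $x(k)\in\mathcal X$, and $x(N)\in\mathcal T$. In [1], all $\ell_k$ equal one positive definite function.

Let $g$ be affine and write $y(k):=g(x(k))$. The scenario $\varepsilon\in\{\pm1\}^N$ imposes the linear constraints
$$\varepsilon_k\underline u\,y(k)\le\varepsilon_kv(k)\le\varepsilon_k\overline u\,y(k).$$
These say that $z(k)\in\mathcal Z$ and $\varepsilon_ky(k)\ge0$.

Let $\mathcal W_N$ be the set of all admissible trajectories, with free initial state and no state constraints. We denote by $S(N)$ the least number of convex sets whose union is $\mathcal W_N$. Then $S(N)\le 2^N$, and $S(N)$ convex subproblems solve (2) for every choice of its data.

### B. Parametrization by a flat output

If $(A,b)$ is controllable, there is a vector $c$ with $c^\top A^ib=0$ for $i<n-1$ and $c^\top A^{n-1}b=1$. The output $f(k):=c^\top x(k)$ satisfies
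$$f(k+i)=c^\top A^ix(k)\quad(0\le i<n),\qquad f(k+n)=c^\top A^nx(k)+v(k).\tag{3}$$
Thus linear trajectories correspond one-to-one to arbitrary sequences $f(0),\dots,f(N+n-1)$. The vector $z(k)$ is an invertible linear function of the window $f(k),\dots,f(k+n)$.

## III. System specification and root locus

For $g(x)=w^\top x+d$, write
$$G(\lambda):=w^\top(\lambda I-A)^{-1}b=\frac{q(\lambda)}{p(\lambda)}$$
in lowest terms, with $p$ monic of degree $r\le n$. Define
$$P_u(\lambda):=p(\lambda)-u\,q(\lambda)=\sum_{j=0}^r\gamma_j(u)\lambda^j .$$
The *root locus* $\Lambda$ is the set of all roots of the polynomials $P_u$ with $u\in\mathcal U$. Since $p$ and $q$ are coprime, each point of $\Lambda$ belongs to exactly one $u$.

**Assumption 1.** *The pair $(A,b)$ is controllable, $g(x)=w^\top x+d$ with $w\ne0$, and $\Lambda$ lies in the open right half-plane.*

Only the last condition goes beyond [2]. The roots of $P_u$ are eigenvalues of $A+ubw^\top$. The condition therefore holds for every Euler discretization $A=I+hA_c$, $b=hb_c$ with sufficiently small $h$. Example 3 shows that it cannot simply be dropped.

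We extend input sequences to all $k\ge0$. By controllability, $r\ge1$ and the observable part of $(A,b,w^\top)$ is a minimal realization of $G$. Its input-output equation, with $v=uy$, reads
$$\sum_{j=0}^r\gamma_j(u(k+j))\,y(k+j)=\nu,\qquad \nu:=p(1)\,d.\tag{4}$$
For fixed inputs, every solution of (4) arises from some $x(0)$, because the rows $w^\top A^k$ with $k<r$ are independent. Since $\gamma_r=1$ and $\gamma_0(u)\ne0$, any $r$ consecutive values of $y$ can be prescribed, and they determine the solution.

We call $\varepsilon$ a *pattern* if some admissible trajectory satisfies $\varepsilon_ky(k)>0$ for all $k<N$. The lower bound in the next lemma is a midpoint argument of the kind used in [11].

**Lemma 1.** *Under Assumption 1, the scenarios given by the patterns cover $\mathcal W_N$, and their number is $S(N)$.*

*Proof.* For fixed inputs, each $y(k)$ is a non-constant affine function of $x(0)$. Hence every admissible trajectory is a limit of admissible trajectories on which $y$ never vanishes. The finitely many scenarios are closed, which proves the covering.

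Now choose one trajectory for each pattern. After a small perturbation, any two of them use different inputs at every step. For two of them, there is a step with $yy'<0$. Choose $\eta\in(0,1)$ with $\eta y+(1-\eta)y'=0$. At this step, the corresponding convex combination has $g=0$ and $v=\eta y(u-u')\ne0$, so it is not admissible. Thus no convex subset of $\mathcal W_N$ contains two of the chosen trajectories. ∎

## IV. Tractability via the root locus

### A. Real root loci

We first show that the branches of a real locus do not overlap.

**Lemma 2.** *Let Assumption 1 hold and let $\Lambda\subset\mathbb R$. There are numbers $0<\mu_0<\dots<\mu_r$ such that, for every $u\in\operatorname{int}\mathcal U$, the polynomial $P_u$ has one root in each interval $(\mu_{i-1},\mu_i)$.*

*Proof.* The ordered roots $\lambda_1(u)\le\dots\le\lambda_r(u)$ are continuous and injective in $u$. Thus $\lambda_i$ maps $\operatorname{int}\mathcal U$ onto an open interval $J_i$. A point of $J_i\cap J_{i+1}$ is a multiple root of some $P_u$, hence a root of the nonzero polynomial $p'q-pq'$. Being open and finite, this intersection is empty. Take $\mu_0:=\min\Lambda$ and $\mu_i:=\sup J_i$. ∎

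For a fixed input sequence, let $Y(k)$ be the row vector that maps $(y(0),\dots,y(r-1))^\top$ to $y(k)$ for homogeneous solutions of (4). For a set $I$ of $r$ time steps, let $\Delta_I$ be the determinant of the rows $Y(k)$, $k\in I$, in increasing order.

The next lemma is a discrete form of Levin's criterion that separated real characteristic roots imply disconjugacy [7]. See [8, 9] for the discrete theory. We prove the version needed here directly. The last step is a standard device from total positivity [12].

**Lemma 3.** *Let Assumption 1 hold and let $\Lambda\subset\mathbb R$. Then $\Delta_I>0$ for every $I$ and every input sequence in $\mathcal U$.*

*Proof.* Let $k_-:=\min I$ and $k_+:=\max I$. A *gap* is an integer in $[k_-,k_+]\setminus I$. An element of $I$ is *inner* if it lies between two gaps. We use induction on the span $k_+-k_-$ and, for equal spans, on the number of inner elements.

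*Sets without inner elements.* For $u\equiv0$, the roots $\lambda_j(0)$ are positive and distinct. Then $\Delta_I$ is a quotient of positive generalized Vandermonde determinants. By continuity in the inputs, it suffices to show that $\Delta_I$ never vanishes.

Suppose that a nonzero homogeneous solution $y$ vanishes on $I$. Then $I$ is not a set of consecutive integers. It consists of the first $j$ and the last $r-j$ integers of $[k_-,k_+]$, where $1\le j<r$. Let $J$ be the set of gaps and $I':=I\setminus\{k_+\}$. By induction, $\Delta_{I'\cup\{k\}}>0$ for $k\in J$. So the rows indexed by $I'$ are independent, and on $J$ the sequence $y(k)$ is a fixed nonzero multiple of $\Delta_{I'\cup\{k\}}$. We may therefore assume $y>0$ on $J$.

Consider the nonzero Laurent polynomial
$$F(\lambda):=\sum_{k=k_-}^{k_+}y(k)\,\lambda^{-k}P_{u(k)}(\lambda).$$
Only $k\in J$ contributes, so $\lambda^{-t}$ can occur only for $k_-+j-r\le t\le k_+-r+j$. For $k_-\le t\le k_+-r$, its coefficient vanishes by the homogeneous equation. Thus $F$ has at most $r$ terms. By Descartes' rule of signs, it has at most $r-1$ positive roots, counted with multiplicity.

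Now replace each $u(k)$ in $F$ by $\eta u(k)$ with $0<\eta<1$, keeping $y$ fixed. By Lemma 2, the resulting function has sign $(-1)^{r-i}$ at $\mu_i$. It therefore has at least $r$ roots in $[\mu_0,\mu_r]$. Letting $\eta\to1$ shows that $F$ has at least $r$ positive roots with multiplicity, a contradiction.

*Sets with an inner element $k$.* Let $i:=k_-$, let $j$ and $l$ be the least and the greatest gap, and let $K:=I\setminus\{i,k\}$. Since $i<j<k<l$, the three-term Plücker relation gives
$$\Delta_I\,\Delta_{K\cup\{j,l\}}=\Delta_{K\cup\{i,j\}}\Delta_{K\cup\{k,l\}}+\Delta_{K\cup\{i,l\}}\Delta_{K\cup\{j,k\}}.$$
The three sets without $i$ have a smaller span than $I$. The sets $K\cup\{i,j\}$ and $K\cup\{i,l\}$ have the same span and fewer inner elements. Hence $\Delta_I>0$. ∎

A *switch* of a scenario is an index $k$ with $\varepsilon_k\ne\varepsilon_{k+1}$.

**Theorem 4.** *Let Assumption 1 hold and let $\Lambda\subset\mathbb R$. Then $\varepsilon$ is a pattern if and only if it has fewer than $r$ switches, or it has exactly $r$ switches and $\varepsilon_{N-1}\nu>0$. Consequently,*
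$$S(N)=\begin{cases}\displaystyle\sum_{i=0}^{r}\binom Ni&\text{if }\nu\ne0,\\[3mm] \displaystyle2\sum_{i=0}^{r-1}\binom{N-1}i&\text{if }\nu=0.\end{cases}\tag{5}$$
*If $\nu\ne0$, all other scenarios are infeasible.*

*Proof.* Fix the inputs. We claim that for any $k_0<\dots<k_r$ there are weights $\omega_i>0$ such that every solution of (4) satisfies
$$\sum_{i=0}^r(-1)^{r-i}\omega_i\,y(k_i)=\nu.\tag{6}$$
For consecutive steps, this is (4), since a polynomial with only positive roots has alternating coefficients.

Otherwise, let $t$ be a gap of $I:=\{k_0,\dots,k_r\}$. By induction on the span, the claim holds for $(I\cup\{t\})\setminus\{k_0\}$ and for $(I\cup\{t\})\setminus\{k_r\}$. The coefficients of $y(t)$ in these two relations have opposite signs. A strict convex combination eliminates $y(t)$ and has a positive coefficient at $k_r$. Its left-hand side vanishes on homogeneous solutions. By Cramer's rule and Lemma 3, its coefficients are proportional to $(-1)^{r-i}\Delta_{I\setminus\{k_i\}}$, which proves (6).

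Suppose that a trajectory belongs to the scenario $\varepsilon$ and that $\varepsilon$ alternates along $k_0,\dots,k_r$. Then (6) gives
$$\varepsilon_{k_r}\nu=\sum_i\omega_i|y(k_i)|.$$
This is positive if $\nu\neq0$ or if $y$ never vanishes. In either case, $r$ switches force $\varepsilon_{N-1}\nu>0$. More switches would allow both signs of $\varepsilon_{k_r}$, which is impossible. This proves necessity and the last assertion. The number of sequences satisfying the stated condition is the right-hand side of (5).

For sufficiency, consider the $N$ hyperplanes $y(k)=0$ in the $r$-dimensional solution space of (4). By Lemma 3, any $r$ of their normals are independent. If $\nu\ne0$, no $r+1$ of them meet, by (6). If $\nu=0$, they all contain the origin. The classical numbers of regions of these two generic arrangements are exactly the two expressions in (5), see [13]. Different regions give different patterns, so every listed sequence occurs. ∎

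The proof shows that each fixed input sequence, including $u\equiv0$, already produces all patterns. With a real locus, the input creates no pattern that the uncontrolled plant lacks. The case $r=1$ is one-way crossing.

### B. Non-real root loci

We now construct an oscillation that returns to the singular hyperplane at regular times. We call $G$ *reciprocal* if $G(\lambda)\equiv G(1/\lambda)$. This is exceptional, since it forces $G(0)=0$.

**Lemma 5.** *Let Assumption 1 hold and let $\Lambda\not\subset\mathbb R$. For some $u_0\in\operatorname{int}\mathcal U$, the polynomial $P_{u_0}$ has a non-real root*
$$\lambda_0=\rho\,e^{\mathrm i\pi\kappa/L},\qquad \rho>0,\quad\gcd(\kappa,L)=1,\quad L\ge n+2,$$
*that is not an eigenvalue of $A$. If $G$ is not reciprocal, we can require $\rho\ne1$. For a rational plant, $\lambda_0$ and $u_0$ are algebraic.*

*Proof.* For $\theta\in(0,\pi/2)$, the rational function $G(e^{-2\mathrm i\theta}\lambda)-G(\lambda)$ is nonzero. Otherwise the set of poles of $G$ would be invariant under a nontrivial rotation and would sum to zero, contrary to Assumption 1.

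At a point of $\Lambda$ that is not a pole, $G(\lambda)=1/u$ is real, so $G(\bar\lambda)=G(\lambda)$. If $\arg\lambda=\theta$, this point is a zero of the function above. Hence the ray $\arg\lambda=\theta$ meets $\Lambda$ in finitely many points. They are algebraic if $\theta/\pi$ and the plant are rational. Likewise, the unit circle meets $\Lambda$ in finitely many points unless $G$ is reciprocal.

On some open subinterval of $\mathcal U$, there is a continuous root $\lambda(u)$ in the upper half-plane. It is injective, so its argument is not constant and takes infinitely many values in $\pi\mathbb Q$. The remaining requirements exclude only finitely many points. Finally, $u_0=1/G(\lambda_0)$. ∎

The vector $\xi:=u_0(\lambda_0I-A)^{-1}b$ satisfies $w^\top\xi=1$ and $A\xi+bu_0=\lambda_0\xi$. Therefore
$$\bar x(k):=\operatorname{Im}(\lambda_0^k\xi),\qquad \bar v(k):=u_0w^\top\bar x(k)\tag{7}$$
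defines a linear trajectory $\bar z$ with $w^\top\bar x(k)=\rho^k\sin(\pi\kappa k/L)$. It belongs to the subspace $\mathcal L_N$ of linear trajectories with $w^\top x(k)=v(k)=0$ whenever $L\mid k$.

Adding a large multiple of $\bar z$ to a linear trajectory removes the input constraint at all other steps. Below, $C,C_0,C_1,\dots$ are constants that depend only on the plant and the chosen $\lambda_0$.

**Lemma 6.** *In the setting of Lemma 5, let $\tilde z\in\mathcal L_N$ and let $\zeta$ be a linear trajectory.*

1. *For $L\mid k$, we have $\tilde z(k)+\zeta(k)\in\mathcal Z$ if and only if $\zeta(k)\in\mathcal Z$.*
2. *For $L\nmid k$, we have $\tilde z(k)+\zeta(k)\in\mathcal Z$ whenever $\|\tilde z(k)-M\bar z(k)\|\le1$, $\|\zeta(k)\|\le R$, $R\ge1$, and $M\ge RC_0^N$.*

*Proof.* For $L\mid k$, adding $\tilde z(k)$ changes neither $g$ nor $v$. For $L\nmid k$, the sum $(x,v)$ satisfies
$$|g(x)|\ge M\min\{1,\rho\}^N\sin(\pi/L)-CR,\qquad |v-u_0g(x)|\le CR.$$
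Since $u_0\in\operatorname{int}\mathcal U$, we get $v/g(x)\in\mathcal U$ if $C_0$ is large enough. ∎

**Theorem 7.** *Let Assumption 1 hold and let $\Lambda\not\subset\mathbb R$. Then $S(N)\ge2^{N/L}$ for all $N$.*

*Proof.* Choose states $x_\pm$ with $g(x_\pm)=\pm1$. Since $L>n$, the windows (3) at the multiples of $L$ are disjoint. We can thus prescribe $\zeta(k)=(x_\pm,0)$ with independent signs at these $\lceil N/L\rceil$ steps. By Lemma 6, $M\bar z+\zeta$ is admissible for large $M$. No scenario contains two of these trajectories, so Lemma 1 gives the bound. ∎

The states in this proof may grow with $N$. For some plants, exponential growth already occurs in a fixed box.

**Proposition 8.** *Let Assumption 1 hold. Suppose that a constant input $u_0\in\operatorname{int}\mathcal U$ has an equilibrium $x_e$, and that $P_{u_0}$ has a root $e^{\mathrm i\theta}$ that is neither a root of unity nor an eigenvalue of $A$. Then, for some bounded box $\mathcal X=\mathcal T$, the number of feasible scenarios grows exponentially in $N$.*

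*Proof.* Define $\bar x$ by (7) for this root. The input $u_0$ produces the bounded trajectory $x_e+M\bar x(k)$, along which $y(k)=g(x_e)+M\sin k\theta$. By (3), there is a two-sided linear trajectory $\zeta$, supported on $|k|\le n$, with $w^\top x=1$ and $v=u_0$ at $k=0$.

Let $\eta:=\min_{1\le j\le2n}|\sin j\theta|>0$. Choose $0<\delta<\eta/2$ and $M>|g(x_e)|/\delta$. The set $K:=\{k\ge0 : |\sin k\theta|\le\delta\}$ has positive density by equidistribution. Its elements are more than $2n$ apart.

For each $k\in K$, add $\pm3\delta M\zeta(\cdot-k)$ with an arbitrary sign. At step $k$, this preserves $v=u_0y$ and gives $y$ the chosen sign. At the other affected steps, $|y|\ge M(\eta-C\delta)$ and $|v-u_0y|\le C\delta M$. For small $\delta$, all resulting trajectories are therefore admissible. They are uniformly bounded, and different sign choices require different scenarios. ∎

### C. Consequences for computational complexity

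A large number of scenarios does not by itself exclude an efficient algorithm. To do so, we fix a rational plant and consider the following decision problem. An instance consists of $N$ in unary, an initial state $x$, polyhedra $\mathcal X$ and $\mathcal T$, costs $\ell_k$ and $\varphi$ given as maxima of affine functions, and a bound $V_0$. All data are rational. The question is whether $V(x)\le V_0$.

We reduce from PARTITION, which asks whether positive integers $a_1,\dots,a_m$ can be split into two groups of equal sum. This problem is NP-complete [14]. Put $a:=\sum_ia_i$ and $N:=(m+1)L$.

**Lemma 9.** *In the setting of Lemma 5, let the plant be rational. One can construct in polynomial time a state $x_\circ$ and maxima of affine functions $\psi_0,\dots,\psi_{N-1}$, with $0\le\psi_k(\zeta)\le C(\|\zeta\|+a)$, such that the following are equivalent:*

1. *The numbers $a_i$ admit a partition.*
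2. *Some linear trajectory $\zeta$ starting at $x_\circ$ satisfies $\psi_k(\zeta(k))=0$ for all $k$ and $\zeta(k)\in\mathcal Z$ for $L\mid k$.*

*If these hold, $\zeta$ can be chosen with $\|\zeta(k)\|\le Ca$.*

*Proof.* A non-real locus requires $r\ge2$. The roots of $p$ are nonzero, so $\operatorname{rank}A\ge2$. On a generic rational plane through the origin, $A$ is thus injective and $w^\top$ is nonzero. Choose a rational basis $\phi,\chi$ of such a plane with $w^\top\phi=1$ and $w^\top\chi=0$. Choose rational vectors $\sigma,\tau$ with
$$\sigma^\top\phi=0,\qquad\sigma^\top\chi=1,\qquad\tau^\top A\phi=\tau^\top A\chi=1.$$
Set $x_\circ:=-d\phi$ and $a_0:=0$. Write $\zeta=(x,v)$, with flat output $f$. For $i=0,\dots,m$, we impose the following conditions.

- **(a)** At $k=iL$, require $v(k)=a_i$ and $x(k)=x_\circ+t_i\phi+s_i\chi$ for some $s_i\in\mathbb R$ and $t_i\in[a_i/\underline u,\,a_i/\overline u]$.
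- **(b)** At $k=iL+1$, require $f(k+n)=\tau^\top(x(k)-Ax_\circ-a_ib)$.
- **(c)** For $iL+2\le k\le iL+L-n-1$, require $f(k+n)=f(k+n-1)$.
- **(d)** At $k=iL+L-1$, require $f(k)=\sigma^\top(Ax(k)+bv(k))$ if $i<m$, and $f(k)=\frac a2(1/\underline u+1/\overline u)$ if $i=m$.

By (3), each condition consists of a bounded number of linear inequalities in $\zeta(k)$ alone. Their coefficients are fixed, and their right-hand sides are $O(a)$. Let $\psi_k$ be the maximum of zero and the violations at step $k$.

Suppose that statement 2 holds. The initial state gives $s_0=t_0=0$. For $i\ge1$, we have $g(x(iL))=t_i$, so $\zeta(iL)\in\mathcal Z$ means $a_i\in t_i\,\mathcal U$. Within the interval in (a), this is equivalent to
$$t_i\in\{a_i/\underline u,\ a_i/\overline u\}.$$
Condition (b) gives $f(iL+n+1)=s_i+t_i$, and (c) copies this value to $f(iL+L-1)$. Thus (d) gives $s_{i+1}=s_i+t_i$ for $i<m$, and finally
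$$\sum_{i=1}^mt_i=\frac a2\Big(\frac1{\underline u}+\frac1{\overline u}\Big).$$
This holds exactly when the $a_i$ with $t_i>0$ sum to $a/2$.

Conversely, a partition determines the $t_i$ and $s_i$. Condition (a) then fixes the disjoint windows $f(iL),\dots,f(iL+n)$. Give the remaining entries of block $i$ the value $s_i+t_i$, and set $f(k)=0$ for $k\ge N$. The resulting trajectory satisfies statement 2 and has size $O(a)$. ∎

We can now prove the main result. To make the cost time-invariant, we let the position along the spiral (7) serve as a clock. This combines two familiar devices, tangent planes of a paraboloid and a telescoping change of the stage cost.

**Theorem 10.** *Fix a rational plant satisfying Assumption 1.*

1. *If $\Lambda\subset\mathbb R$, the OCP (2) with polyhedral constraints is solvable in polynomial time, both for costs given as maxima of affine functions and for convex quadratic costs.*
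2. *If $\Lambda\not\subset\mathbb R$, the decision problem is NP-complete, even for $\mathcal X=\mathcal T=\mathbb R^n$ and $\varphi=0$.*
3. *If, in addition, $G$ is not reciprocal, statement 2 remains true when all $\ell_k$ equal one positive definite function $\ell$, which is part of the instance.*

*Proof.* *Statement 1.* By Lemma 1 and Theorem 4, it suffices to solve $O(N^r)$ explicitly listed linear or convex quadratic programs. Each takes polynomial time [15].

*Statement 2.* A scenario is a certificate that can be checked by linear programming, so the problem is in NP.

For hardness, let $R:=\lceil Ca\rceil$ be the bound from Lemma 9, and let $M:=RC_1^N$ with an integer $C_1\ge C_0$. Compute a rational vector within Euclidean distance 1 of $M\bar z$, and project it orthogonally onto the rational subspace $\mathcal L_N$. The result $\tilde z=(\tilde x,\tilde v)$ is rational and still within distance 1 of $M\bar z$. This takes polynomial time, because $\lambda_0$ and $u_0$ are fixed algebraic numbers and $\log M=O(N+\log a)$. Set
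$$x(0):=\tilde x(0)+x_\circ,\qquad\ell_k(z):=\psi_k(z-\tilde z(k)).\tag{8}$$
By Lemmas 6 and 9, an admissible trajectory of cost zero exists if and only if a partition exists. In that case, there is one with $\|z(k)-\tilde z(k)\|\le R$ for all $k$.

*Statement 3.* Choose $\rho\ne1$ and keep the data (8). Compute a rational $\tilde u$ with $|\tilde u-u_0|\le1/M$. Put $\tilde A:=A+\tilde ubw^\top$ and $\delta(z):=v-\tilde uw^\top x$, so that linear trajectories obey
$$x(k+1)=\tilde Ax(k)+b\,\delta(z(k)).$$
Define the affine functions
$$\alpha_k(z):=\tilde x(k)^\top x-\tfrac12\|\tilde x(k)\|^2-\beta_k\delta(z),\qquad\beta_k:=\sum_{j=k+1}^{N-1}\tilde x(j)^\top\tilde A^{j-1-k}b.$$
By variation of constants, all terms containing $\delta$ cancel in their sum. Hence every linear trajectory starting at $x(0)$ satisfies
$$\sum_k\alpha_k(z(k))=\sum_k\Big(\tilde x(k)^\top\tilde A^kx(0)-\tfrac12\|\tilde x(k)\|^2\Big)=:V_0.\tag{9}$$
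Our stage cost is
$$\ell(z):=\max\Big\{\|z\|_\infty,\ \max_{0\le j<N}\big(\alpha_j(z)+\ell_j(z)\big)\Big\}.$$
It is a maximum of $O(N)$ rational affine functions, computable in polynomial time. We claim that, for large $C_1$,
$$\ell(0)=0,\qquad \ell(z)=\alpha_k(z)+\ell_k(z)\quad\text{whenever }\|z-\tilde z(k)\|\le R.\tag{10}$$

The vector $\xi$ is an eigenvector of $A+u_0bw^\top$ for a non-real eigenvalue, so its real and imaginary parts are independent. Moreover, $|\lambda_0^k-\lambda_0^j|\ge|\rho^k-\rho^j|$. Since $\rho\ne1$, it follows that
$$\|\bar x(k)\|\ge C_2^{-N},\qquad\|\bar x(k)-\bar x(j)\|\ge C_2^{-N}\quad(j\ne k).\tag{11}$$

Let $\mathcal O(\cdot)$ hide a factor $C_3^N$, where $C_3$ does not depend on $C_1$. We have $\beta_j=\mathcal O(M)$. If $\|z-\tilde z(k)\|\le R$, then
$$\delta(z)=M(u_0-\tilde u)w^\top\bar x(k)+\mathcal O(R)=\mathcal O(R),$$
while $\|z\|_\infty$ and $\ell_j(z)$ are $\mathcal O(MR)$. Therefore
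$$\alpha_j(z)+\ell_j(z)=\tfrac12M^2\big(\|\bar x(k)\|^2-\|\bar x(k)-\bar x(j)\|^2\big)+\mathcal O(MR),$$
$$\alpha_j(0)+\ell_j(0)=-\tfrac12M^2\|\bar x(j)\|^2+\mathcal O(MR).$$
Recall that $M/R=C_1^N$. By (11), for large $C_1$, the term $j=k$ attains the maximum defining $\ell(z)$, and all terms indexed by $j$ are negative at the origin. This proves (10). Since $\ell\ge\|\cdot\|_\infty$, the cost is positive definite.

By (9), every admissible trajectory starting at $x(0)$ has cost at least $V_0+\sum_k\ell_k(z(k))$. A cost of at most $V_0$ thus yields a partition. Conversely, a partition yields the trajectory found for statement 2, whose cost is exactly $V_0$ by (9) and (10). ∎

**Remark 1.** The reduction proves weak NP-hardness. It uses large initial states and no stabilizing terminal ingredients. It also works if $\mathcal X=\mathcal T$ is a sufficiently large box given with the instance. It makes no claim about one fixed box or one fixed quadratic cost. The positive statements hold for all convex $\mathcal X$ and $\mathcal T$, with polyhedral sets needed only for the running time.

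### D. Nonlinear input gains

Theorem 4 carries over to nonlinear $g$ that vanish on the hyperplanes separating the pieces of the state space.

**Proposition 11.** *Let $(A,b)$ be controllable. For $j=1,\dots,m$, let $h_j(x)=w_j^\top x+d_j$ with $w_j\neq0$, and let $\Theta_j$ be a compact interval with $0$ in its interior. Suppose that*
$$g(x)\,\mathcal U\subseteq h_j(x)\,\Theta_j\qquad\text{for all }x\in\mathcal X.$$
*Suppose also that the plant with gain $h_j$ and input set $\Theta_j$ has order $r_j$, a root locus in $(0,\infty)$, and $\nu_j\ne0$. If the pieces of $\mathcal X$ are distinct cells of the form $\{x\in\mathcal X\mid\pm h_1(x)\ge0,\dots,\pm h_m(x)\ge0\}$, then at most*
$$\prod_{j=1}^m\sum_{i=0}^{r_j}\binom Ni$$
*sequences of pieces are feasible.*

*Proof.* A trajectory in $\mathcal X$ that is admissible for (1) is admissible for each of the $m$ comparison plants. Along a feasible sequence of cells, the signs attached to $h_j$ must therefore form one of the patterns in Theorem 4. These $m$ patterns determine the sequence. ∎

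## V. Examples

The first two examples use the matrices from [1],
$$A=\begin{pmatrix}1&0.1\\0.1&1\end{pmatrix},\qquad b=\begin{pmatrix}0.01\\0.05\end{pmatrix}.$$

**Example 1.** Let $g(x)=1+x_1$ and $\mathcal U=[-\overline u,\overline u]$ with $\overline u\le10$. Assumption 1 holds, since $\|A+ubw^\top-I\|<1$. Here
$$G(\lambda)=\frac{0.01\lambda-0.005}{(\lambda-1)^2-0.01},$$
so $r=2$, $\nu=-0.01$, and $G$ is not reciprocal. The discriminant of $P_u$ is $10^{-4}(u^2+200u+400)$. Thus the locus is real exactly when
$$\overline u\le100-40\sqrt6\approx2.0204.$$
For the bound $\overline u=2$ used in [1], we obtain $S(N)=1+N+\binom N2$. At $N=15$, this leaves 121 of the 32768 scenarios without any feasibility test. For $\overline u=2.03$, the number $S(N)$ grows exponentially, and the OCP is NP-hard for time-invariant, positive definite, piecewise affine costs.

**Example 2.** Example 2 of [1] has $g(x)=4\cos(\tfrac{3\pi}8(x_1-x_2))$ and $\mathcal U=[-2,2]$. Its three strips are the cells of $h_{1,2}(x)=\tfrac43\mp(x_1-x_2)$. Since $g=4\sin(\tfrac{3\pi}8h_j)$, Proposition 11 can be used with $\Theta_j=[-3\pi,3\pi]$.

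We have $w_j^\top A=0.9\,w_j^\top$ and $|w_j^\top b|=0.04$. Hence $r_j=1$, $\nu_j=2/15$, and both loci equal $[0.9-0.12\pi,\,0.9+0.12\pi]\subset(0,\infty)$. By Theorem 4, each sign can only switch from negative to positive. A feasible scenario thus spends its first $k\in\{0,\dots,N\}$ steps in one outer strip and the rest in the central strip. This leaves at most $2N+1$ scenarios for every horizon. For $N=15$, the bound equals the count of 31 found numerically in [1].

**Example 3.** Both directions of the test can fail without the half-plane condition. Let $\mathcal U=[-\tfrac12,\tfrac12]$ and $g(x)=1+x_1$.

The scalar plant $x^+=(1+x)u$ has the real locus $\mathcal U$. It satisfies $y^+=1+uy$, so all $2^N$ patterns occur for large $|y(0)|$.

The plant $(x_1,x_2,x_3)^+=(x_2,\,x_3,\,x_1+(1+x_1)u)$ has $P_u=\lambda^3-1-u$ and hence a non-real locus. It satisfies $y(k+3)=(1+u(k))\,y(k)$, so there are at most eight patterns.

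## VI. Summary and Outlook

For the bilinear plants covered by Assumption 1, the root locus decides how many convex subproblems are needed without state constraints. A real locus gives the exact polynomial count (5). A non-real locus gives exponential growth and, for rational plants with piecewise affine costs, NP-hardness. As the input interval widens, the transition occurs at the first breakaway point of the locus.

Several questions remain open. For reciprocal $G$, we have proved hardness only with stage-dependent costs. For a non-real locus, we do not know the complexity under one fixed quadratic cost, or the exact growth rate of $S(N)$. It would also be useful to know whether constant inputs still decide tractability for the multi-input plants of [4].
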